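\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\alg}{ALG}
\newcommand{\Peel}{\textnormal{\textsc{Peel}}}

\begin{document}
\title{Fully-Dynamic Coresets Without Loss in Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The known black-box techniques for making a coreset construction dynamic take coresets of coresets along a tree, so their errors accumulate. To maintain an $\eps$-coreset, the technique of Henzinger and Kale~\cite{HK20} needs a static algorithm of quality $O(\eps/\log n)$. We ask whether this loss is necessary, and show that it is not.

  Given a static algorithm that computes $\eps$-coresets of size $s$ for a single value $\eps<1$, and given any $\gamma>0$, we obtain a randomized fully-dynamic algorithm that returns $(\eps+\gamma)$-coresets of the same size $s$. In the worst case, an update makes $\tilde O(s)$ calls to the static algorithm on $s+1$ points each, and a query makes one call on $\tilde O(s^2/((1-\eps)\gamma^2))$ points. The algorithm works for every linear cost function and against an adaptive adversary. It never evaluates a cost, and it needs no bound on the size or dimension of the query space.

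  Both randomness and linearity are needed. A deterministic reduction with polylogarithmic worst-case time must lose a factor $\Omega(\log n/\log\log n)$ in quality. When the cost is a maximum instead of a sum, a reduction can preserve the quality or the size, but not both.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the usefulness of coresets comes from two closure properties: a union of coresets is a coreset, and a coreset of a coreset is a somewhat worse coreset. Together they let us take a construction designed for a fixed input and use it, unchanged, on an input that changes over time. The second property is applied about $\log n$ times in a row, so the construction has to be about $\log n$ times more accurate than the answer we want. This paper is about whether that price has to be paid.

Consider a problem with a universe $U$ of points and a fixed, possibly infinite, set $Q$ of feasible solutions, also called the \emph{query space}. The input is a set $X\subseteq U$ of $n$ points with positive weights. The cost function is \emph{linear} if $c(S,X)=\sum_{p\in X}c(S,p)$ for all $S\in Q$, where $c(S,p)\ge0$ is proportional to the weight of $p$. Examples are $k$-median, $k$-means, regression, and cuts in graphs. A weighted subset $C$ of $X$ is an \emph{$\eps$-coreset}, or has \emph{quality} $\eps$, if $c(S,X)\in[1\pm\eps]\,c(S,C)$ for all $S\in Q$. We allow every $\eps\in[0,1)$, so after rescaling the weights the definition covers every bounded approximation factor.

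A \emph{fully-dynamic} coreset algorithm supports insertions and deletions of weighted points, and answers a query with a coreset of the current input. Henzinger and Kale~\cite{HK20} turn any static algorithm $\alg_S$ into a fully-dynamic one with worst-case update time. They store the points at the leaves of a balanced binary tree and run $\alg_S$ with quality $O(\eps/\log n)$ at every internal node. If the coreset size is polynomial in $1/\eps$, this costs some logarithmic factors. If it is exponential in $1/\eps$, or if small coresets cease to exist below some quality, then the technique gives nothing. So we ask:
\begin{quote}
  \emph{Suppose we can compute coresets of one particular quality and size. Can we maintain coresets of that quality and that size?}
\end{quote}
Our main result is that we can, up to an arbitrarily small additive term.

\begin{theorem}
  \label{thm:main}
  Let $0\le\eps<1$, $0<\gamma\le1-\eps$, and $0<\lambda<1$. Suppose a problem with a linear cost function has a static algorithm $\alg_S$ that \textbf{a)}~takes time $t(n_s)$ on $n_s$ points, \textbf{b)}~always returns at most $s$ points, and \textbf{c)}~returns an $\eps$-coreset with probability at least $1-\lambda_s$, where $\lambda_s\le1/(120s)$.

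  Then the problem has a fully-dynamic algorithm that \textbf{a)}~answers each query with at most $s$ points, \textbf{b)}~returns an $(\eps+\gamma)$-coreset with probability at least $1-\lambda_s-\lambda$, even against an adaptive adversary, and \textbf{c)}~has worst-case update time $O(s\cdot t(s+1)\cdot\log n\log(n/\lambda))$ and worst-case query time $O(t(s^*))$. Here $n$ is the current number of points and
  \[
    s^*=O\left(\frac{s\log n}{(1-\eps)\gamma^2}\left(s\log\frac n\gamma+\log\frac1\lambda\right)\right).
  \]
  The algorithm accesses the problem only by calling $\alg_S$.
\end{theorem}

Unlike~\cite{HK20}, the theorem assumes nothing about the weights that $\alg_S$ returns. Under their assumption that the total weight grows by a bounded factor, polylogarithmically many calls per update suffice, with a somewhat larger $s^*$. These calls need only constant quality and constant success probability (Theorem~\ref{thm:few}).

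Here is a small example in which quality $O(1/\log n)$ is unavailable. Take $1$-median in an arbitrary metric space $(U,d)$, with every point of $U$ allowed as the center. Let $X$ be $n$ unit-weight points at pairwise distance $2$, and let $U$ contain, for each subset of $X$, a point at distance $1$ from the subset and $3$ from the rest of $X$. If $|C|=o(n)$, the centers for $C$ and for $X\setminus C$ give ratios $c(S,X)/c(S,C)$ that differ by a factor $9-o(1)$. So no coreset of size $o(n)$ has quality below $4/5-o(1)$. Yet two points always suffice for quality $15/17$,\footnote{Let $W$ be the total weight, let $a\in X$ minimize $R=c(a,X)$, and let $q\in X$ be farthest from $a$. Give $a$ weight $W$ and, if $R>0$, give $q$ weight $R/d(a,q)\le W$. For every center $x$ we have $R\le2c(x,X)$, so $c(x,X)\le Wd(a,x)+R\le2c(x,C)$ and $c(x,C)\le2Wd(a,x)+R\le2c(x,X)+3R\le8c(x,X)$. Now multiply the weights by $17/16$.} so Theorem~\ref{thm:main} applies with $s=2$.

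The reduction of~\cite{HK20} uses no randomness of its own. For such reductions, its loss is optimal up to a $\log\log n$ factor. The following is proved in a more precise form as Theorem~\ref{thm:det}.

\begin{theorem}
  A deterministic black-box reduction with polylogarithmic worst-case time per operation that guarantees quality $\eps'\le1/2$ needs a static algorithm of quality $O(\eps'\log\log n/\log n)$. This holds even when $|Q|=2$ and $s=2$.
\end{theorem}

We also settle the question for \emph{max-type} costs $c(S,X)=\max_{p\in X}c(S,p)$, such as $k$-center. Here the points are unweighted, and $C\subseteq X$ has \emph{factor} $\alpha$ if $c(S,X)\le\alpha\,c(S,C)$ for all $S$. The tree would give factor $\alpha^{\Theta(\log n)}$. The following summarizes Theorems~\ref{thm:max} and~\ref{thm:maxlb}.

\begin{theorem}
  For a max-type cost, a static algorithm with factor $\alpha$ and size $s$ yields a fully-dynamic algorithm with factor $\alpha$ and size $O(s\log^2n)$, or with factor $\alpha^2$ and size $s$. No black-box reduction with time $o(\sqrt n)$ per operation can guarantee both size $s$ and a factor below $\alpha^2$.
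\end{theorem}

\paragraph{Our technique}
We never feed an output of $\alg_S$ back into $\alg_S$. To answer a query, we draw an importance sample $T$ of the current input and run $\alg_S$ once, on $T$. There are two difficulties.

First, $T$ need not be a good coreset. In the example above, its quality is no better than about $4/5$, however it is drawn. Composing this error with that of $\alg_S$ would not give the theorem. We show that the two errors do not compose, because the final output is small. Up to rounding, there are only $(n/\gamma)^{O(s)}$ possible outputs. For each of them, we fix in advance the solutions on which it most overestimates and most underestimates the cost of $X$. The sample is likely to be accurate on these few solutions. In that case, every small set that is bad for $X$ is also bad for $T$, so a successful run of $\alg_S$ does not return it.

Second, we need sampling probabilities, and we cannot look at the cost function. We get them by watching $\alg_S$ on small random batches. Each call reveals a point whose cost, under every solution, is at most a constant times the cost of the rest of its batch. A point for which this happens in many batches drawn from a set $V$ carries only an $O(s/|V|)$ fraction of any cost, for constant $\eps$. Most points of $V$ are of this kind. We peel them off as a layer and repeat on the rest. The bound for a layer survives $\Omega(|V|/s)$ arbitrary deletions, which leaves enough time to build its replacement in the background.

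\paragraph{Comparison to prior work}
Merge-and-reduce~\cite{BS80,HM04} and its fully-dynamic versions~\cite{AHV04,HK20} divide the error among the levels of a tree. In insertion-only streams, the tree can be made shallower by first thinning the stream with online importance sampling~\cite{CWZ23,WWXZ26}, which requires sampling probabilities for the problem at hand. Faster dynamic coresets are known for particular problems, such as extent measures~\cite{Cha09} and $k$-means~\cite{DHS24}. We know of no earlier black-box dynamization with polylogarithmically many small calls whose loss in quality is even bounded by a constant.

We pay for this in query time. The tree has its answer ready after each update and calls $\alg_S$ only on unions of two coresets, whereas our query calls it on about $s^2$ points. So the tree can still be faster when $s$ is large and high accuracy is cheap. We leave open whether Theorem~\ref{thm:main} holds with $s^*$ nearly linear in $s$.

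\subsection{Further related work}

Importance sampling for coresets was developed by Langberg and Schulman~\cite{LS10} and Feldman and Langberg~\cite{FL11}. Their framework needs a dimension bound for $Q$ and an algorithm that bounds the importance of each point. Our replacement for the dimension bound is a union bound in the style of sample compression~\cite{LW86}, with test solutions attached to candidate outputs as in the estimator of Yatracos~\cite{Yat85}. Importance has been bounded before by peeling max-type coresets~\cite{VX12} and by comparing each point with a uniform sample~\cite{CLM15}; see also~\cite{Cla95}. Geometrically shrinking layers were used for $k$-median by Mettu and Plaxton~\cite{MP04} and made dynamic by Bhattacharya et al.~\cite{BCLP23}. Rebuilding in the background goes back to Overmars and van Leeuwen~\cite{OvL81}.

Our deterministic lower bound borrows from Bateni et al.~\cite{BEF23} the idea of deleting the points that the algorithm has examined most. Accumulation of error in deterministic selection with imprecise comparisons was studied by Ajtai et al.~\cite{AFHN16}.

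\section{Preliminaries}
\label{sec:prelim}

A \emph{reweighting} $C$ of $X$ multiplies the weight of each $p\in X$ by a \emph{multiplier} $u_p\ge0$, so that $c(S,C)=\sum_pu_pc(S,p)$. Its size is the number of nonzero multipliers. The output of $\alg_S$ is a reweighting of its input. Subsets of $X$ keep their original weights unless we say otherwise. Logarithms are to base $2$, and inside $O(\cdot)$ they are taken to be at least $1$.

\paragraph{The computational model}
We use a word RAM that can draw uniform random integers. We assume that $t$ is nondecreasing and $t(n_s)\ge n_s$. The guarantees of $\alg_S$ are needed only for subsets of the input, with weights multiplied by integers of magnitude $O(n)$. In particular, integer weights stay integer, and no rounding is required. A point is \emph{live} from its insertion until its deletion. If it is inserted again, it counts as a new point.

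The adversary sees all past answers, and may even see all past random choices. Our probability bounds hold for a query after the $\tau$th update, for each fixed $\tau$. A union bound extends them to a sequence of queries.

\medskip
We start with the lemma that keeps errors from composing. The set $Q^*$ appears only in the analysis.

\begin{lemma}
  \label{lem:witness}
  Let $X$ have $n\ge1$ points, let $0\le\eps<1$ and $0<\gamma\le1-\eps$, and put $\eta=\gamma/20$. There is a set $Q^*\subseteq Q$ with $|Q^*|\le3(9n/\gamma)^{2s}$ for which the following holds. If $T$ is any reweighting of $X$ with
  \[
    c(S,T)\in[1\pm\eta]\,c(S,X)\quad\text{for all }S\in Q^*,
  \]
  then every $\eps$-coreset of $T$ of size at most $s$ is an $(\eps+\gamma)$-coreset of $X$.
\end{lemma}
\begin{proof}
  We may assume that $s\le n$. A solution with $c(S,X)=0$ has cost $0$ on every reweighting, so we ignore such solutions. If none remain, there is nothing to prove. Identify each remaining $S$ with the function $f=c(S,\cdot)/c(S,X)$, so that $f(X)=1$. Let $\sigma_p=\sup_ff(p)\le1$. Points with $\sigma_p=0$ contribute to no cost, and we ignore them too.

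  Call a reweighting a \emph{grid set} if it has size at most $s$ and each $u_p\sigma_p$ is an integer multiple of $\eta/s$ in $[0,4/\gamma]$. The number of grid sets is at most $(n(80s/\gamma^2+1))^s\le(9n/\gamma)^{2s}$. We put into $Q^*$
  \begin{itemize}
    \item for each point $p$, a function $f_p$ with $f_p(p)\ge\sigma_p/2$, and
    \item for each grid set $G$, functions $f_G^+$ and $f_G^-$ with $f_G^+(G)\ge\sup_ff(G)-\eta$ and $f_G^-(G)\le\inf_ff(G)+\eta$.
  \end{itemize}
  This gives the bound on $|Q^*|$.

  Let $T$ be as in the statement, and let $C$ be an $\eps$-coreset of $T$ of size at most $s$, with multipliers $u_p$ relative to $X$. For every $p$,
  \[
    u_p\sigma_p/2\le f_p(C)\le f_p(T)/(1-\eps)\le2/\gamma .
  \]
  Hence rounding each $u_p\sigma_p$ down to a multiple of $\eta/s$ gives a grid set $G$, and $f(G)\le f(C)\le f(G)+\eta$ for every $f$. Therefore every $f$ satisfies
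  \[
    f_G^-(C)-2\eta\le f_G^-(G)-\eta\le f(C)\le f_G^+(G)+2\eta\le f_G^+(C)+2\eta .
  \]
  We now use the coreset property of $C$, followed by the accuracy of $T$ on $f_G^+$ and $f_G^-$:
  \begin{align*}
    (1-\eps)f(C)&\le(1-\eps)f_G^+(C)+2\eta\le f_G^+(T)+2\eta\le1+3\eta,\\
    (1+\eps)f(C)&\ge(1+\eps)f_G^-(C)-4\eta\ge f_G^-(T)-4\eta\ge1-5\eta.
  \end{align*}
  Finally, $(1-\eps)/(1+3\eta)\ge1-\eps-\gamma$ and $(1+\eps)/(1-5\eta)\le(1+\eps)(1+\gamma/2)\le1+\eps+\gamma$. So $f(X)=1\in[1\pm(\eps+\gamma)]f(C)$.
\end{proof}

Next, we use $\alg_S$ to find unimportant points. Fix $K\ge1$. We say that a set $B$ \emph{dominates} a point $p$ if $c(S,p)\le K\,c(S,B)$ for all $S\in Q$. A \emph{$(b,K)$-filter} is a procedure that takes a \emph{batch} $B$ of $b$ points and marks some of them, such that
\begin{itemize}
  \item it always leaves at most $b/16$ points unmarked, and
  \item with probability at least $7/8$, every marked point $p$ is dominated by $B\setminus\{p\}$.
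\end{itemize}

\begin{lemma}
  \label{lem:filter}
  If $\lambda_s\le1/(120s)$, there is a $(16s,4/(1-\eps))$-filter that makes $15s$ calls to $\alg_S$, each on $s+1$ points.
\end{lemma}
\begin{proof}
  While more than $s$ points are unmarked, take a set $Y$ of $s+1$ unmarked points and let $C=\alg_S(Y)$. If some point has multiplier at least $2/(1-\eps)$ in $C$, mark one such point. Otherwise, mark one point of $Y$ that $C$ omits. After $15s$ calls, $s$ points are unmarked. With probability at least $7/8$, all calls return $\eps$-coresets, and we assume that they do.

  If $p$ is marked by the first rule, then $2c(S,p)\le(1-\eps)c(S,C)\le c(S,Y)$, so $c(S,p)\le c(S,Y\setminus\{p\})$. If $p$ is marked by the second rule, then
  \[
    c(S,p)\le c(S,Y)\le2c(S,C)\le\frac4{1-\eps}\,c(S,Y\setminus\{p\}).
  \]
  In both cases $B\setminus\{p\}$ dominates $p$, because $Y\subseteq B$.
\end{proof}

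For the rest of this section, fix a $(b,K)$-filter and a set $V$ with $|V|\ge b$. Call $p\in V$ \emph{light in $V$} if a uniformly random $(b-1)$-subset of $V\setminus\{p\}$ dominates $p$ with probability at least $1/4$. Light points have small cost, and a few deletions do not change this.

\begin{lemma}
  \label{lem:light}
  Let $p$ be light in $V$, and let $D\subseteq V\setminus\{p\}$ have at most $|V|/(16b)$ points. Then a uniformly random $(b-1)$-subset of $V\setminus\{p\}$ avoids $D$ and dominates $p$ with probability at least $1/6$. Moreover, with $M=6Kb$,
  \[
    c(S,p)\le\frac M{|V|}\,c(S,V\setminus D)\quad\text{for all }S\in Q.
  \]
\end{lemma}
\begin{proof}
  The random subset $B$ contains any given point with probability at most $(b-1)/(|V|-1)\le b/|V|$. So it meets $D$ with probability at most $1/16$, and $1/4-1/16\ge1/6$. Whenever $B$ avoids $D$ and dominates $p$, we have $c(S,p)\le K\,c(S,B\setminus D)$. Taking expectations gives $c(S,p)/6\le K(b/|V|)\,c(S,V\setminus D)$.
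\end{proof}

The procedure $\Peel(V,R)$ finds light points in $R$ independent rounds. In each round, it permutes $V$ uniformly at random, cuts it into $\lfloor|V|/b\rfloor$ batches and fewer than $b$ leftover points, and runs the filter on each batch. It returns the set $L$ of points that were marked in at least $R/2$ rounds. Points of $V$ may be deleted from the input while the procedure runs. They stay in $V$, but a batch that contains a deleted point when its turn comes is skipped.

\begin{lemma}
  \label{lem:peel}
  If at most $|V|/(16b)-1$ points of $V$ are deleted before $\Peel(V,R)$ ends, then $|V\setminus L|\le|V|/4$. However the deletions are chosen, with probability at least $1-|V|e^{-R/32}$, every point of $L$ is light in $V$.
\end{lemma}
\begin{proof}
  In each round, the filter leaves at most $|V|/16$ points unmarked, and at most $|V|/16$ more are left over or skipped. Each point outside $L$ is unmarked in more than $R/2$ rounds. So there are at most $(R|V|/8)/(R/2)=|V|/4$ such points.

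  For the second statement, imagine that all permutations and the random bits for all batches are drawn in advance. Skipping batches can only shrink $L$, so it suffices to analyze the run in which nothing is skipped. That run does not depend on the adversary. Suppose $p$ is not light. Given that $p$ lands in a batch, the rest of the batch is a uniformly random $(b-1)$-subset of $V\setminus\{p\}$. So $p$ is marked in a round with probability at most $1/4+1/8=3/8$. By Hoeffding's inequality, $\Pr[p\in L]\le e^{-2R(1/8)^2}=e^{-R/32}$. A union bound finishes the proof.
\end{proof}

\section{A Lossless Dynamic Coreset}
\label{sec:dynamic}

Let $X_\tau$ be the input after $\tau$ updates, with $X_\tau=\emptyset$ for $\tau\le0$. Our data structure splits $X_\tau$ into layers of light points and a small remainder. We first state what it provides and derive Theorem~\ref{thm:main}. The construction follows in Section~\ref{sec:layers}.

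\begin{lemma}
  \label{lem:layers}
  Suppose we have a $(b,K)$-filter with running time $t_F\ge b$. With worst-case update time $O(t_F\log n\log(n/\lambda))$, we can maintain arrays $L_i\subseteq V_i$ for $O(\log n)$ indices $i$, and a set $Z$ of $O(b)$ points, such that at each time $\tau$:
  \begin{enumerate}
    \item[(i)] $X_\tau$ is the disjoint union of $Z$ and the sets $L_i\cap X_\tau$;
    \item[(ii)] $|V_i\setminus X_\tau|\le|V_i|/(16b)$ whenever $L_i\ne\emptyset$;
    \item[(iii)] with probability at least $1-\lambda/2$, for all $i$, every point of $L_i$ is light in $V_i$.
  \end{enumerate}
  An update runs the filter $O(\log n\log(n/\lambda))$ times, and only on live points. The structure uses $O(n+b)$ space.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We use Lemma~\ref{lem:layers} with the filter of Lemma~\ref{lem:filter}. Then $t_F=O(s\cdot t(s+1))$, which gives the update time, and $M=6Kb=384s/(1-\eps)$.

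  To answer a query on a nonempty input $X=X_\tau$, put $\eta=\gamma/20$ and
  \[
    m=\left\lceil\frac{6M}{\eta^2}\ln\frac{12(9n/\gamma)^{2s}}{\lambda}\right\rceil .
  \]
  We build a reweighting $T$ of $X$. Every point of $Z$ gets multiplier $1$. For each nonempty $L_i$, let $g_i=\lceil|L_i|/m\rceil$ and cut the array $L_i$ into at most $m$ blocks of $g_i$ positions, padding the last block with empty positions. From each block, independently pick a uniformly random position. If it holds a live point, add that point to $T$ with multiplier $g_i$. We return $\alg_S(T)$. The answer has at most $s$ points. The size of $T$ and the time to build it are $O(m\log n+b)$, which gives the stated $s^*$.

  For correctness, condition on everything that happened before the query, and assume that the event in~(iii) holds. This fixes $X$, and hence the set $Q^*$ of Lemma~\ref{lem:witness}, while the random choices that define $T$ are still to be made. Fix $S\in Q^*$ and let $\mu=c(S,X)$. We may assume $\mu>0$. By~(i), the expectation of $c(S,T)$ is $\mu$.

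  The set $Z$ and the layers with $g_i=1$ contribute a constant to $c(S,T)$. In any other layer, $g_i\le2|L_i|/m$. By~(ii) and Lemma~\ref{lem:light} with $D=V_i\setminus X$, each live $p\in L_i$ has $c(S,p)\le M\mu/|V_i|\le M\mu/|L_i|$. So the blocks of these layers contribute independent amounts in $[0,a]$, where $a=2M\mu/m$, and their total variance is at most $a\mu$. Bernstein's inequality gives
  \[
    \Pr\bigl[|c(S,T)-\mu|>\eta\mu\bigr]\le2\exp\left(-\frac{\eta^2\mu}{3a}\right)=2\exp\left(-\frac{\eta^2m}{6M}\right)\le\frac{\lambda}{2|Q^*|}.
  \]
  Thus $T$ satisfies the hypothesis of Lemma~\ref{lem:witness} with probability at least $1-\lambda/2$. If it does, and $\alg_S$ returns an $\eps$-coreset of $T$, then the answer is an $(\eps+\gamma)$-coreset of $X$. The total failure probability is at most $\lambda/2+\lambda/2+\lambda_s$.
\end{proof}

\subsection{The Layer Structure}
\label{sec:layers}

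We now prove Lemma~\ref{lem:layers}. The layer at level $i$ is replaced every $2^i$ updates. Each replacement is computed ahead of time, from the points left over by the level-$(i+1)$ layer with which it will be used.

\paragraph{The schedule}
For $i,j\ge0$, call $I=\{j2^i,\dots,(j+1)2^i-1\}$ a \emph{level-$i$ interval}. Its \emph{parent} $I'$ is the level-$(i+1)$ interval that contains it. Each interval $I$ has a \emph{job} with start time $a(I)=(j-2)2^i$. The job works at times $a(I),\dots,a(I)+2^i-1$, and its result is used at the times in $I$. We have
\begin{equation}
  \label{eq:times}
  a(I)-a(I')\in\{2\cdot2^i,\,3\cdot2^i\}\qquad\text{and}\qquad\tau-a(I)<3\cdot2^i\ \text{ for all }\tau\in I.
\end{equation}
In particular, the job of $I'$ ends before the job of $I$ starts.

Let $N_i=256b\cdot2^i$ and $n_I=|X_{a(I)}|$. There are three kinds of jobs.
\begin{itemize}
  \item If $i\ge1$ and $n_I<N_i/4$, the job is \emph{idle} and does nothing.
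  \item Otherwise, if $n_I\le N_i$, it is a \emph{root} job, and we set $V_I=X_{a(I)}$.
  \item Otherwise it is an \emph{inner} job. Then $V_I$ consists of those points of $X_{a(I)}$ that lie in $V_{I'}\setminus L_{I'}$ or were inserted after time $a(I')$.
\end{itemize}
A job that is not idle sets $L_I=\emptyset$ if $|V_I|\le N_i/4$. Otherwise, it computes $L_I=\Peel(V_I,R_i)$ with $R_i=\lceil32\ln(2^{i+2}N_i/\lambda)\rceil$. The parent of an inner job is not idle, because $n_{I'}>N_i-3\cdot2^i\ge N_{i+1}/4$. So $V_I$ is well defined.

\begin{claim}
  \label{clm:sizes}
  Every level-$i$ job that is not idle has $|V_I|\le N_i$ and $|V_I\setminus L_I|\le N_i/4$.
\end{claim}
\begin{proof}
  We use induction on the start time. A root job has $|V_I|\le N_i$ by definition. An inner job has $|V_I|\le N_{i+1}/4+3\cdot2^i\le N_i$. If $|V_I|\le N_i/4$, the second bound is immediate. Otherwise $|V_I|/(16b)>4\cdot2^i$, and fewer than $2^i$ points of $V_I$ are deleted before the job ends, so the second bound follows from Lemma~\ref{lem:peel}.
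\end{proof}

\paragraph{Correctness}
Fix a time $\tau\ge0$, and let $I_i$ be the level-$i$ interval that contains it. The job of $I_0$ is not idle, and neither is the parent of an inner job. For large $i$ we have $a(I_i)<0$, so the job of $I_i$ is not inner. Hence there is an $h$ such that the job of $I_h$ is a root job and the jobs of $I_0,\dots,I_{h-1}$ are inner. For $0\le i\le h$, we take $V_i=V_{I_i}$ and $L_i=L_{I_i}$. Downward induction on $i$ gives
\[
  V_i=X_{a(I_i)}\setminus(L_{i+1}\cup\dots\cup L_h),
\]
so the layers are disjoint. Let $Z$ consist of the live points that lie in $V_0\setminus L_0$ or were inserted after time $a(I_0)=\tau-2$. Then~(i) holds, and $|Z|\le64b+2$ by Claim~\ref{clm:sizes}.

If $L_i\ne\emptyset$, then $|V_i|/(16b)>4\cdot2^i$, so~(ii) follows from~\eqref{eq:times}. The set $V_{I_i}$ is determined before its job makes any random choice. By Lemma~\ref{lem:peel}, this job returns a point that is not light with probability at most $N_ie^{-R_i/32}\le\lambda/2^{i+2}$. The intervals $I_i$ depend only on $\tau$, so summing over $i\ge0$ gives~(iii).

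\paragraph{Time and space}
Suppose a level-$i$ job runs $\Peel$, or has $i\ge1$ and is not idle. Then $n_I\ge N_i/4$, so $n\ge N_i/8$ during the $4\cdot2^i$ updates after its start. It follows that only $O(\log n)$ levels are in use at any time, and that $R_i=O(\log(n/\lambda))$ whenever $\Peel$ is running.

Each point has a record with its insertion and deletion times. The live records are kept in a dictionary and in a doubly-linked list ordered by insertion time. A root job copies this list as it stood at time $a(I)$. An inner job copies the suffix inserted after $a(I')$, and scans the arrays of its parent. If a point that a job still has to copy from the list is deleted, it is copied at once, and the job's list pointer is moved off it if necessary. So $V_I$ is collected in $O(N_i)$ steps.

Altogether, a level-$i$ job performs at most $256R_i2^i$ runs of the filter and $O(R_ib2^i)$ other steps, or just $O(b2^i)$ steps if it does not run $\Peel$. We spread this work evenly over its $2^i$ updates, without interrupting a run of the filter. Only one job per level works at any time, which gives the claimed update time. The arrays of a job are released during the $2^i$ updates after $I$ ends, and records are freed by reference counting. At most four jobs per level hold memory, so the space is $O(n+b)$. This completes the proof of Lemma~\ref{lem:layers}.\qed

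\subsection{Reducing the Number of Calls}

The filter need not use the same static algorithm as the query. A crude one is enough, and three calls per batch suffice if it keeps the total weight bounded.

\begin{theorem}
  \label{thm:few}
  Let all weights lie in $[1,2^\ell)$. Suppose a static algorithm $\alg_0$ always returns at most $s_0$ points, increases the total weight by a factor of at most $1+\delta$, and returns an $\eps_0$-coreset with probability at least $1/2$, for some $\eps_0<1$. Then conclusions a) and b) of Theorem~\ref{thm:main} hold with no restriction on $\lambda_s$, at the following worst-case cost. An update makes $O(\ell\log n\log(n\ell/\lambda))$ calls to $\alg_0$, on $48s_0$ points each. A query makes one call to $\alg_S$, on
  \[
    O\left(\frac{\ell(1+\delta)s_0^2\log n}{\gamma^2}\left(s\log\frac n\gamma+\log\frac1\lambda\right)\right)\text{ points.}
  \]
\end{theorem}
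\begin{proof}
  Let $B$ be a batch of $b=48s_0$ points whose weights are within a factor $2$ of each other. Run $\alg_0$ on $B$ three times, and mark the points that appear in none of the outputs. At most $3s_0=b/16$ points stay unmarked. With probability at least $7/8$, some output $C$ is an $\eps_0$-coreset. Its multipliers are at most $2(1+\delta)b$, so each marked $p$ satisfies
  \[
    c(S,p)\le c(S,B)\le2c(S,C)\le4(1+\delta)b\cdot c(S,B\setminus\{p\}).
  \]
  On such batches we therefore have a filter with $M=O((1+\delta)s_0^2)$.

  For each of the $\ell$ weight classes $[2^j,2^{j+1})$, keep a separate copy of the structure of Lemma~\ref{lem:layers}, with $\lambda/\ell$ in place of $\lambda$. Every update advances the time in all copies. This is harmless, because Section~\ref{sec:layers} uses only that each time step inserts or deletes at most one point. On a query, let $T$ be the union of the samples from all copies. The analysis of $T$ in the proof of Theorem~\ref{thm:main} applies unchanged.
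\end{proof}

\subsection{Max-Type Costs}

Now let $c(S,X)=\max_{p\in X}c(S,p)$. We keep the definitions of domination, filters, and light points. Linearity was not used in Lemmas~\ref{lem:peel} and~\ref{lem:layers}, or in the first statement of Lemma~\ref{lem:light}.

\begin{theorem}
  \label{thm:max}
  Suppose $\alg_S$ always returns at most $s$ points, which have factor $\alpha\ge1$ with probability at least $1-\lambda_s\ge1/2$. There is a fully-dynamic algorithm that makes $O(\log n\log(n/\lambda))$ calls per update, on $48s$ points each, and answers a query with $O(s\log n\log(n/\lambda))$ points. These have factor $\alpha$ with probability at least $1-\lambda$, even against an adaptive adversary. One more call gives at most $s$ points that have factor $\alpha^2$ with probability at least $1-\lambda_s-\lambda$.
\end{theorem}
\begin{proof}
  The three-call procedure from the proof of Theorem~\ref{thm:few} is a $(48s,\alpha)$-filter. Indeed, if an output $C$ of factor $\alpha$ omits $p$, then $c(S,p)\le\alpha\,c(S,C)\le\alpha\,c(S,B\setminus\{p\})$. We maintain the structure of Lemma~\ref{lem:layers} with this filter.

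  On a query, draw $\lceil6\ln(2n/\lambda)\rceil$ independent uniformly random $(b-1)$-subsets of each $V_i$ with $L_i\ne\emptyset$. Return the set $T$ consisting of $Z$ and the live points of these subsets. Assume that the event in~(iii) holds, and let $p\in L_i$ be live. By~(ii) and Lemma~\ref{lem:light}, each subset drawn from $V_i$ has probability at least $1/6$ of either containing $p$, or being entirely live and dominating $p$. Either outcome implies $c(S,p)\le\alpha\,c(S,T)$ for all $S$. So this fails for $p$ with probability at most $\lambda/(2n)$, and by a union bound $T$ has factor $\alpha$ as claimed. For the last statement, return $\alg_S(T)$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We show that Theorem~\ref{thm:main} fails for deterministic reductions, and then that it fails for max-type costs. A \emph{black-box reduction with budget $\beta$} knows the parameters of $\alg_S$ and the names and weights of the points. It learns about the cost function only by calling $\alg_S$ on sets of live points, with weights of its choice. The calls made during one operation have total size at most $\beta$, and the answer to a query consists of at most $\beta$ live points. Memory and all other computation are unrestricted.

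The tree of~\cite{HK20} is a deterministic reduction with budget $O(s\log n)$. For constant $\eps$, $\gamma$, and $\lambda$, Theorem~\ref{thm:main} gives a randomized reduction with budget $O(s^2\log^2n)$.

\subsection{Deterministic Reductions}

\begin{theorem}
  \label{thm:det}
  Let $0<\eps<1$, $n\ge2$, and $d=\lfloor\log(n/2)/\log(3\beta^2\log(4n))\rfloor$. For every deterministic reduction with budget $\beta$, there are a linear cost function with $|Q|=2$, a deterministic static $\eps$-coreset algorithm with $s=2$ that preserves the total weight, and a sequence of $3n$ unit-weight updates followed by a query, with the following property. If the answer is an $\eps'$-coreset for some $\eps'<1$, then
  \[
    \frac{1+\eps'}{1-\eps'}\ge\frac{1+(1+\eps)^d}2 .
  \]
  In particular, if $\eps'\le1/2$, then $\eps'\ge\eps d/8$.
\end{theorem}
\begin{proof}
  We first run the reduction, and define the cost function afterwards. We answer every call with its earliest-inserted point, carrying the total weight of the call. The \emph{load} of a point is the number of calls that have contained it. In each of $n$ rounds, we insert two new points and then delete a live point of maximum load. Then we ask a query. Let $X$ be the set of $n$ live points, and let $C$ be the answer.

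  We claim that no load exceeds $3\beta\log(4n)$. Let $x_p$ be the load of $p$ divided by $3\beta$, and let $\Phi$ be the sum of $2^{x_p}$ over the live points. Consider the start, and the moments at which a point has just been deleted but the reduction has not yet responded. Between two consecutive such moments, the reduction handles at most three operations. So the values $x_p$ grow by amounts $y_p\ge0$ with $\sum_py_p\le1$. Since $2^y-1\le y$ on $[0,1]$, these increases add at most $\max_p2^{x_p}$ to $\Phi$, and the next deletion removes at least as much. The two insertions add $2$. Hence $\Phi\le2n$ at each of these moments, and $x_p\le\log(2n)+1$ at all times, including after the query. This proves the claim.

  Let $H$ be the graph on all $2n$ points in which two points are adjacent if some call contained both. Every closed neighborhood in $H$ has at most $\Delta=3\beta^2\log(4n)$ points. So at most $\beta\Delta^{d-1}\le\Delta^d\le n/2$ points are at distance less than $d$ from $C$. Define the costs of a unit-weight point by
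  \[
    c(S_0,p)=1\qquad\text{and}\qquad c(S_1,p)=(1+\eps)^{\min\{d,\,\mathrm{dist}_H(p,C)\}}.
  \]

  We define $\alg_S$ as follows. If its input is a clique of $H$, it answers as above. The costs of adjacent points are within a factor $1+\eps$ of each other, so this answer is an $\eps$-coreset. On any other input, it returns a cheapest and a most expensive point under $S_1$, per unit weight. It weights them so as to match both the total weight and the cost under $S_1$, which gives an exact coreset. Every call in our run was on a clique, so the reduction repeats that run when it is given this $\alg_S$.

  Now $c(S_1,C)=c(S_0,C)$, whereas $c(S_1,X)\ge\frac12(1+(1+\eps)^d)\,c(S_0,X)$. This gives the first inequality. If $\eps'\le1/2$, its left side is at most $1+4\eps'$ and its right side is at least $1+\eps d/2$, which gives the second.
\end{proof}

\subsection{Max-Type Costs at the Static Size}

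\begin{theorem}
  \label{thm:maxlb}
  Let $\alpha>1$, and consider a randomized reduction with budget $1\le\beta\le\sqrt n/20$ that answers a query with one point. There are a max-type cost function on $n$ points and a deterministic static algorithm with factor $\alpha$ and $s=1$ such that, after these points are inserted, the answer has a factor below $\alpha^2$ with probability less than $1/5$.
\end{theorem}
\begin{proof}
  Choose a uniformly random directed cycle $\pi$ through the $n$ points and, independently, a uniformly random point $z$. Remove the arc leaving $z$, so that every point $q\ne z$ has a \emph{successor} $\pi(q)$. For each $q\ne z$, there is a solution $S_q$ under which $q$ costs $1$, its successor costs $\alpha^2$, and every other point costs $\alpha$. For the whole input, every single point other than $z$ has factor exactly $\alpha^2$.

  On input $B$, the static algorithm returns the earliest-inserted point $q\in B$ that has no successor in $B$. Such a point exists because the arcs form a path. Under $S_q$, if it exists, no point of $B$ costs more than $\alpha$. Under any other solution, $q$ costs at least $\alpha$. So $\{q\}$ has factor $\alpha$.

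  Insert the points in a fixed order, and fix the random bits of the reduction. A call on $B$ can be simulated by at most $|B|^2$ tests of the form ``is $(q,p)$ an arc?'' So the run is a decision tree that makes at most $k=(n+1)\beta^2\le n^2/200$ tests and never repeats one. Run this tree on the full cycle $\pi$, stopping it with an arbitrary answer if the test results become inconsistent with every path. Let $A$ be the set of arcs it finds, and let $r=\lceil n/10\rceil$.

  The positions of the first $r$ positive tests determine which $r$ arcs they test. A random cycle contains $r$ given arcs with probability at most $(n-1-r)!/(n-1)!\le(n-r)^{-r}$. Since $r(n-r)\ge0.09n^2$,
  \[
    \Pr[|A|\ge r]\le\binom kr(n-r)^{-r}\le\left(\frac{ek}{r(n-r)}\right)^r\le2^{-r}.
  \]
  If the removed arc is not in $A$, the run on the path is the same as the run on the cycle. So the reduction can return $z$ only if $z$ is the tail of an arc in $A$ or is the answer on the cycle. When $|A|<r$, this leaves at most $r$ choices, and $z$ is independent of $\pi$. As $n\ge400$, the success probability is at most $r/n+2^{-r}<1/5$. By averaging, the same bound holds over the random bits of the reduction for some fixed $\pi$ and $z$.
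\end{proof}

\end{document}
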